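# How Correlated Can Features Be? Sharp Rates for Inference and Learning with SHAP

Claude

*Autonomous unpublished manuscript*

## Abstract

SHAP evaluates a regression function at points spliced together from two independent observations. When features are dependent, these points can fall where there are almost no data. Existing confidence intervals for the mean absolute and mean squared SHAP avoid this problem by assuming moment bounds on likelihood ratios. We ask how much dependence root-$n$ inference can tolerate, and what is achievable beyond that limit.

We construct a finite-sample confidence interval that is valid for every feature distribution and estimates no likelihood ratio. For powers $p>1$ and sufficiently smooth regressions, its length is minimax optimal up to logarithms at every regular light-tailed feature density, and we give a formula for this length. For Gaussian features we find the rate up to constants. Let $\rho$ be the largest canonical correlation between two complementary groups of features. Root-$n$ inference is possible if and only if $\rho<1/2$. Beyond this threshold the rate is $n^{-(1-\rho)}$ times an explicit power of $\log n$, and more smoothness improves only the logarithm. We also find the minimax exponents for the mean absolute SHAP and for the SHAP curve itself.

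## 1 Introduction

Let $X\in\mathbb R^d$ be a vector of features, $Y$ an outcome, and $\mu_0(x)=\mathbb E[Y\mid X=x]$. The marginal SHAP curve of feature $a$ [13, 20] is

$$
\phi_a(x)=\frac1d\sum_{S\not\ni a}\binom{d-1}{|S|}^{-1}\mathbb E\big[\mu_0(x_{S\cup a},X'_{-(S\cup a)})-\mu_0(x_S,X'_{-S})\big],\tag{1}
$$

where $X'$ is an independent copy of $X$. Features are commonly ranked by $\theta_p=\mathbb E|\phi_a(X)|^p$, with $p=1$ or $p=2$.

Whitehouse, Sawarni and Syrgkanis [20] gave root-$n$ confidence intervals for $\theta_p$ and a method for learning $\phi_a$. Both depend on the likelihood ratios $\omega_S$ of the spliced vectors $(X_S,X'_{-S})$ with respect to $X$. Their intervals require every $\omega_S$ to have $2+\epsilon$ moments. Their learning guarantee requires every $\omega_S$ to be bounded.

These conditions are restrictive. For two Gaussian features, the first fails once the correlation reaches $1/2$, and the second fails at every nonzero correlation. One might hope that this is an artifact of the analysis. The terms of (1) have opposite signs and could cancel, and a smooth regression can be extrapolated. We show that the obstruction is real and determine its size.

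### 1.1 Our Contributions

Suppose that $\mu_0$ has Hölder smoothness $s$.

1. In Section 3.1 we construct an interval for $\theta_p$ that has finite-sample coverage for every $p\ge1$ and every feature distribution.

2. In Section 3.2 we treat $p>1$ and large $s$. For a regular light-tailed density $\pi$ with marginals $\pi_S$, the optimal error and interval length are, up to logarithms,
$$
\varepsilon_n=\max_{S\subset[d]}\ \sup_x\ \frac{\pi_S(x_S)\,\pi_{-S}(x_{-S})}{\sqrt{1+n\pi(x)}}.\tag{2}
$$
Our interval attains this rate without knowing $\pi$. For Gaussian features we obtain the exact rate below, at and above the threshold $\rho=1/2$. In particular, root-$n$ inference is impossible for *every* feature once the correlation matrix has an eigenvalue outside $(1/3,3)$.

3. In Section 3.3 we show that, for Gaussian features and $s>d/2$, the mean absolute SHAP has minimax exponent $\min\{s/(2s+d),\,1-\rho\}$. Under a margin condition, the threshold for root-$n$ inference is again $\rho=1/2$.

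4. In Section 4 we show that, for Gaussian features, the mean squared error of learning $\phi_a$ has minimax exponent
$$
\min\Big\{\frac{2s}{2s+d},\ \frac{3-\sqrt{1+8\rho^2}}2\Big\}.
$$

### 1.2 Related Work

The closest work is [20]. It proves asymptotic normality under the moment condition above and rate conditions on nuisance estimates, and it gives no lower bounds. The extrapolation caused by marginal importance measures is well known qualitatively [2, 8, 11, 19]. Miftachov et al. [14] obtain rates for conditional Shapley curves when the density is bounded below. Karakulev and Singh [9] obtain minimax rates for variance-based Shapley importance with noiseless binary labels. For a conditional importance measure, Gnasso [6] observes in simulations that Wald intervals deteriorate under strong correlation. We know of no earlier minimax rate for $\theta_p$ or $\phi_a$ as a function of feature dependence.

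Work on weak overlap in causal inference [5, 10, 15] suggests that second moments of likelihood ratios should matter. In particular, Mou et al. [15] bound the risk of a linear functional from below by a modulus of continuity, and attain this bound over kernel classes. Our functional is nonlinear, and its derivative is an unknown signed combination of $2^d$ measures. Zamolodtchikov [21] studies regression under covariate shift with unbounded support, for $s\le1$ and under a condition that excludes Gaussians.

We borrow several tools. The weights in our interval are minimax linear weights [1, 4, 7], and our pilot estimate follows Nemirovski's multiscale approach [16]. The nonparametric part of our lower bound for $p=1$ uses the moment-matching method of Lepski, Nemirovski and Spokoiny [12].

## 2 Background

**Notation.** Fix $d\ge2$, a feature $a\in[d]$ and a level $\alpha\in(0,1/2)$. We observe $2n$ i.i.d. pairs, written $(X_i,Y_i)$ and $(X_i',Y_i')$ for $i\le n$. The relation $\lesssim$ holds for large $n$, with a constant that may depend on $P_X$ and on fixed parameters, but not on $n$ or the law of $Y$ given $X$. The relations $\lesssim_{\log}$ and $\asymp_{\log}$ also allow a fixed power of $\log n$.

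**Data generating processes and assumptions.** Fix $s,L>0$, and put $\ell=\lceil s\rceil-1$ and $b=s/(2s+d)$. Let $\mathcal H$ consist of the functions $f:\mathbb R^d\to[-1,1]$ whose partial derivatives of orders $1,\dots,\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $L$.

**Assumption 1.** $|Y|\le1$ and $\mu_0\in\mathcal H$.

Coverage needs only this assumption. For rates we also use the following one, which holds for nondegenerate Gaussians and their finite mixtures.

**Assumption 2.** $X$ has density $\pi=e^{-V}$ with $V\in C^1(\mathbb R^d)$. For some $K,\beta>0$, we have $V(x)\ge|x|^\beta/K-K$ and $|\nabla V(x)|\le K(1+|x|)^K$.

Let $Q_S$ be the law of $(X_S,X'_{-S})$. Its density is $q_S(x)=\pi_S(x_S)\pi_{-S}(x_{-S})$, where $\pi_\emptyset=1$. Thus $\omega_S=q_S/\pi$.

**SHAP as an operator.** Put $v_Sf(x)=\mathbb Ef(x_S,X'_{-S})$. Then $\phi_a=T\mu_0$, where

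$$
Tf=\sum_{S\subset[d]}c_S\,v_Sf,\qquad c_S=-c_{-S}=\frac1d\binom{d-1}{|S|-1}^{-1}\quad\text{for }S\ni a.
$$

Note that $\sum_{S\ni a}c_S=1$ and $q_S=q_{-S}$. We write $\theta_p(f)=\mathbb E|Tf(X)|^p$.

**Canonical correlations.** For a nondegenerate Gaussian $X$, let $\rho_S$ be the largest correlation between a linear function of $X_S$ and a linear function of $X_{-S}$, with $\rho_\emptyset=\rho_{[d]}=0$. Put $\rho=\max_S\rho_S<1$. If $\rho>0$, let $k$ be the largest multiplicity of $\rho$ among the canonical correlations of any one split, so that $1\le k\le d/2$. For $r\ge1$, define

$$
\kappa_r(\rho)=\tfrac12\Big(1+r-\sqrt{(r-1)^2+4r\rho^2}\Big).
$$

We have $\kappa_1=1-\rho$, and $\kappa_r>1-\rho$ whenever $r>1$ and $\rho>0$.

## 3 Inference on Powers of SHAP

### 3.1 An Interval Without Likelihood Ratios

As in [20], we linearize $\theta_p$ around a pilot estimate and add a weighted sum of residuals. Weights built from the $\omega_S$ may have infinite variance, so we choose the weights by balancing worst-case bias against noise. Define

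$$
\widehat Tf(x)=\frac1n\sum_j\sum_Sc_Sf(x_S,X'_{j,-S}),\qquad \Theta(f)=\frac1n\sum_i|\widehat Tf(X_i)|^p.
$$

Let $\gamma(u)=p\,\mathrm{sgn}(u)|u|^{p-1}$, with $\gamma(0)=0$, and let $D(u,v)=|u|^p-|v|^p-\gamma(v)(u-v)\ge0$.

**Step 1: a pilot set.** Let $\mathcal C$ be the family of half-open dyadic cubes with sides $2^{-j}$, $0\le j\le\lceil\log_2n\rceil$. For $C\in\mathcal C$, let $\Pi_C$ be the orthogonal projection of $\mathbb R^n$ onto the vectors $(g(X_i)1_C(X_i))_i$, where $g$ is a polynomial of degree at most $\ell$. With $M=\binom{\ell+d}d$ and $\tau^2=2M\log(6Mn^3/\alpha)$, put

$$
\mathcal F=\big\{f\in\mathcal H:\ |\Pi_C(Y_i-f(X_i))_i|\le\tau\ \text{ for all }C\in\mathcal C\big\}.
$$

If this set is empty, replace it by $\{0\}$. Choose any $\widehat\mu\in\mathcal F$.

**Step 2: weights.** Let $\Lambda(f)=\frac1n\sum_i\gamma(\widehat T\widehat\mu(X_i))\,\widehat Tf(X_i)$, and let $\widehat w$ attain

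$$
\widehat J=\min_{w\in\mathbb R^n}\Big\{\sup_{f\in\mathcal H}\Big|\Lambda(f)-\sum_jw_jf(X_j')\Big|+|w|\Big\}.
$$

**Step 3: the interval.** Put

$$
\widehat\theta=\Theta(\widehat\mu)+\sum_j\widehat w_j\big(Y_j'-\widehat\mu(X_j')\big),\qquad
\widehat R=\frac1n\sum_i\sup_{f\in\mathcal F}D\big(\widehat Tf(X_i),\widehat T\widehat\mu(X_i)\big),
$$

$$
\widehat W=2\sqrt{\log(6/\alpha)}\,\widehat J+(p+1)2^p\sqrt{3/(\alpha n)},\qquad
\widehat I=[\widehat\theta-\widehat W,\ \widehat\theta+\widehat W+\widehat R].
$$

All choices can be made measurably, since $\mathcal H$ is compact for locally uniform convergence.

**Proposition 3.1.** *Under Assumption 1, $\mathbb P(\theta_p\in\widehat I)\ge1-\alpha$ for every $n\ge1$, every $p\ge1$ and every $P_X$.*

We compare this procedure with all others, including those that know $P_X$.

**Definition 3.2.** Fix $P_X$, and take worst cases over all laws of $Y$ given $X$ that satisfy Assumption 1. We say that *$\theta_p$ has rate $r_n$* if the following bounds hold.

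- *Lower bound.* Every estimator has worst-case expected absolute error $\gtrsim r_n$. Every interval with worst-case coverage at least $1-\alpha$ has worst-case expected length $\gtrsim r_n$.
- *Upper bound.* In the worst case, $\mathbb E|\widehat\theta-\theta_p|+\mathbb E|\widehat I|\lesssim r_n$.

### 3.2 Inference When $p>1$

The obstacle to a lower bound is cancellation. The sets $S$ and $-S$ have the same likelihood ratio and opposite Shapley weights. For the signed mean the cancellation is complete, since $\mathbb E\phi_a(X)=0$ for every $\mu_0$. The next lemma identifies regressions at which all these pairs contribute with the same sign.

**Lemma 3.3.** *Suppose Assumption 2 holds and $p\ge1$. Let $g:\mathbb R\to[0,m]$ be continuous and attain both $0$ and $m>0$, and put $\mu(x)=g(x_a)$. Let $\Delta\ge0$ be bounded and vanish unless $g(x_a)=m$. Then, for every $S\ni a$,*

$$
\theta_p(\mu+\Delta)-\theta_p(\mu)\ \ge\ c_S\Big(\frac m2\Big)^{p-1}\int\Delta(x)\,q_S(x)\,\mathbb P\big(g(X_a)=0\mid X_{-S}=x_{-S}\big)\,dx.
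$$

This explains formula (2). Up to logarithms, a bump at $x$ of height $(1+n\pi(x))^{-1/2}$ is undetectable, and it changes $\theta_p$ by its height times $q_S(x)$. Write $s_p=d/(2\min\{p-1,1\})$.

**Theorem 3.4.** *Suppose Assumption 2 holds, $p>1$ and $s>s_p$. Then $\theta_p$ has rate $\varepsilon_n$ up to logarithmic factors. The lower bound holds for all $p\ge1$ and $s>0$.*

**Corollary 3.5.** *Suppose Assumption 2 holds, $p>1$ and $s>s_p$, and let $0<\kappa\le1/2$. The minimax error is at most $n^{-\kappa+o(1)}$ if and only if $\mathbb E\,\omega_S(X)^u<\infty$ for all $S$ and all $1<u<1/(1-\kappa)$.*

Thus even a nearly root-$n$ rate requires all moments of $\omega_S$ below the second. The moment condition of [20] is therefore close to necessary. For Gaussian features it is exactly necessary, and the logarithms can be determined.

**Theorem 3.6.** *Let $X$ be a nondegenerate Gaussian, $p>1$, $s>s_p$ and $s\ge d$. Then $\theta_p$ has rate*

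$$
\zeta_n=\begin{cases}
n^{-1/2},&\rho<1/2,\\[2pt]
n^{-1/2}(\log n)^{k/4},&\rho=1/2,\\[2pt]
n^{-(1-\rho)}(\log n)^{\rho(k-2)/2-s(\rho-1/2)},&\rho>1/2.
\end{cases}
$$

*The lower bound holds for all $p\ge1$ and $s>0$. For interval length, it holds at one fixed regression that depends only on $x_a$.*

**Remark 3.7.** The rate does not depend on $a$. Correlation between two other features can rule out root-$n$ inference for $X_a$, even if $X_a$ is independent of all the rest.

Weak correlations also accumulate. Let $\Sigma$ be the correlation matrix of $X$ and $\Sigma^S$ that of $Q_S$. Lemma A.4 below gives $(1-\rho)\Sigma^S\preceq\Sigma\preceq(1+\rho)\Sigma^S$. The average of $\Sigma^S$ over all $S$ is $(\Sigma+I)/2$. Hence every eigenvalue $\lambda$ of $\Sigma$ satisfies

$$
\rho\ge\frac{|\lambda-1|}{\lambda+1}.
$$

Root-$n$ inference therefore requires all eigenvalues to lie in $(1/3,3)$. For example, it fails for 21 Gaussian features with pairwise correlation $0.1$.

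**Remark 3.8.** Outside the Gaussian family, root-$n$ inference can fail for uncorrelated features. Take the equal mixture of $\mathcal N(0,\mathrm{diag}(v,1))$ and $\mathcal N(0,\mathrm{diag}(1,v))$, with $v>3$. Then $q_{\{1\}}(x)\asymp e^{-|x|^2/(2v)}$ and $\pi(x)\gtrsim e^{-(1+1/v)|x|^2/4}$. The latter bound is tight on the diagonal, so $\varepsilon_n\asymp n^{-2/(1+v)}$.

### 3.3 Inference When $p=1$

For the mean absolute SHAP, the kink of $|u|$ at zero is a second source of error. A margin condition controls the kink, but does not remove the correlation threshold. We use

$$
\mathbb P(|\phi_a(X)|\le u)\le Hu^\delta\quad\text{for all }u>0,\tag{3}
$$

where $H,\delta>0$. Unlike the condition in [20], this excludes an atom at zero.

**Theorem 3.9.** *Let $X$ be a nondegenerate Gaussian, $p=1$ and $s>d/2$.*

*(a) Up to logarithmic factors, $\theta_1$ has rate $n^{-\min\{b,\,1-\rho\}}$.*

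*(b) Suppose $\rho<1/2$ and (3) holds. If $s$ is large enough in terms of $d$, $\rho$ and $\delta$, then $\mathbb E|\widehat\theta-\theta_1|+\mathbb E|\widehat I|\lesssim n^{-1/2}$.*

*(c) If $\rho\ge1/2$, the lower bound $\zeta_n$ still holds when the model is restricted by (3), with $\delta=1$ and $H$ a sufficiently large constant.*

All results of this section are proved in Appendix A.

## 4 Statistical Learning for the SHAP Curve

For every nondegenerate Gaussian design, $\mu_0$ can be learned with mean squared error $n^{-2b}$ up to logarithms; this follows from (A.4) below. The SHAP curve can be harder to learn. Its rate is also not the rate for learning $\mu_0$ under the laws $Q_S$, because $v_S$ averages the error over $x_{-S}$ before the loss is applied.

**Theorem 4.1.** *Let $X$ be a nondegenerate Gaussian, $s>0$ and $1\le r\le2$. With the supremum taken over Assumption 1,*

$$
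\inf_{\widetilde\phi}\ \sup\ \mathbb E\|\widetilde\phi-\phi_a\|_{L^r(P_X)}^r\ \asymp_{\log}\ n^{-\min\{rb,\ \kappa_r(\rho)\}}.
$$

*The estimator $\widehat T\widehat\mu$ attains this rate without knowing $P_X$.*

We prove this in Appendix B. For squared loss, $\kappa_2=(3-\sqrt{1+8\rho^2})/2$, which is less than $1$ whenever $\rho>0$. So at any nonzero correlation, a sufficiently smooth regression is polynomially harder to explain than to predict. The proof also shows that the condition $\|\widehat\phi-\phi_a\|_{L^2}=o_{\mathbb P}(n^{-1/4})$ used in [20] cannot hold uniformly over $\mathcal H$ when $\rho>\sqrt{3/8}$.

## 5 Conclusion

Feature dependence limits the accuracy of population SHAP at every order of Hölder smoothness. For Gaussian features, the exponent is set by one canonical correlation, and root-$n$ inference ends when this correlation reaches $1/2$.

Our results keep $d$ and $P_X$ fixed. The interval requires $s$ and $L$, has conservative constants, and is not designed for efficient computation. We have not tried to minimize the smoothness needed for the upper bounds. Heavy-tailed features and growing dimension remain open.

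## A Proofs from Section 3

### A.1 Proof of Coverage

*Proof of Proposition 3.1.* Given the covariates, the residuals $Y-\mu_0(X)$ are independent and centered, and each lies in an interval of length 2. By Hoeffding's inequality, their inner product with a fixed unit vector exceeds $u$ in absolute value with probability at most $2e^{-u^2/2}$.

At most $n^2$ cubes of $\mathcal C$ contain some $X_i$, and each $\Pi_C$ has rank at most $M$. So $\mu_0$ violates a constraint in Step 1 with probability at most $2Mn^2e^{-\tau^2/(2M)}=\alpha/(3n)$.

Given $X_i$, the value $\widehat T\mu_0(X_i)$ is an average of $n$ independent variables in $[-2,2]$ with mean $\phi_a(X_i)$. On this interval, $|u|^p$ is $p2^{p-1}$-Lipschitz and bounded by $2^p$. Hence

$$
\|\Theta(\mu_0)-\theta_p\|_{L^2}\le(p+1)2^p/\sqrt n.
$$

By Chebyshev's inequality, $|\Theta(\mu_0)-\theta_p|$ exceeds the second term of $\widehat W$ with probability at most $\alpha/3$.

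Finally, with $f=\mu_0-\widehat\mu\in2\mathcal H$,

$$
\Theta(\mu_0)-\widehat\theta=\frac1n\sum_iD\big(\widehat T\mu_0(X_i),\widehat T\widehat\mu(X_i)\big)+\Big\{\Lambda(f)-\sum_j\widehat w_jf(X_j')\Big\}-\sum_j\widehat w_j\big(Y_j'-\mu_0(X_j')\big).
$$

The first term is bounded, and it lies in $[0,\widehat R]$ when $\mu_0\in\mathcal F$. The second is at most $2(\widehat J-|\widehat w|)$ in absolute value. The weights do not depend on the $Y_j'$, so with probability at least $1-\alpha/3$ the third is at most $2\sqrt{\log(6/\alpha)}\,|\widehat w|$ in absolute value. A union bound proves coverage. ∎

Taking expectations in the same decomposition gives

$$
\mathbb E|\widehat\theta-\theta_p|+\mathbb E|\widehat I|\lesssim n^{-1/2}+\mathbb E\widehat J+\mathbb E\widehat R.\tag{A.1}
$$

### A.2 Supporting Lemmas

From now on Assumption 2 holds. It implies that all marginal densities are bounded and Lipschitz, and that $q_S(x)\lesssim e^{-c|x|^\beta}$. So there is a ball $B_n$ of radius $O((\log n)^{1/\beta})$, centered at the origin, such that for every $S$,

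$$
\sup_{B_n^c}q_S\le n^{-2},\qquad Q_S(B_n^c)\le n^{-2},\qquad \sup_{x_S}\int(\pi1_{B_n^c})(x_S,z)\,dz\le n^{-2}.\tag{A.2}
$$

Let $t$ be the larger of $\sqrt{\log n}$ and the supremum of $|\nabla V|$ within distance $\sqrt d$ of $B_n$. Both $t$ and $\mathrm{vol}(B_n)$ are $\lesssim_{\log}1$. For Gaussians we take $\beta=2$, so that $t\asymp\sqrt{\log n}$.

Call a cube $C\in\mathcal C$ *full* if $V$ varies by at most 1 on $C$ and $nP_X(C)\ge K_1\log n$, where $K_1$ is a large constant. The first condition holds whenever $C$ meets $B_n$ and has side $h_C\le1/(\sqrt d\,t)$.

**Lemma A.1.** *There is an event $\mathcal E$ of probability at least $1-1/n$ on which, for all full cubes $C$ and all $f\in2\mathcal H$,*

$$
\sup_Cf^2\lesssim h_C^{2s}+\frac1{nP_X(C)}\min\Big\{|\Pi_C(f(X_i))_i|^2,\ \sum_{X_j'\in C}f(X_j')^2\Big\}.\tag{A.3}
$$

*Proof.* On a full cube, the law of $X$ given $X\in C$ is comparable to the uniform law. For polynomials of degree at most $\ell$, its $L^2$ norm is therefore equivalent to the supremum norm on $C$, uniformly in $C$.

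Take an orthonormal basis $g_1,\dots,g_M$ of these polynomials. By Bernstein's inequality, all entries of the Gram matrix

$$
\frac1{nP_X(C)}\sum_i(1_C\,g_l\,g_{l'})(X_i)
$$

are within $1/(2M)$ of those of the identity, except with probability $2M^2e^{-cnP_X(C)}$. There are at most $n^2$ full cubes. For large $K_1$, a union bound gives an event $\mathcal E$ on which all these matrices, for both half-samples, have spectrum in $[1/2,3/2]$. In particular, $C$ contains at most $2nP_X(C)$ points of each half-sample.

Let $g$ be the Taylor polynomial of $f$ at the center of $C$, so that $\sup_C|f-g|\lesssim h_C^s$. On $\mathcal E$,

$$
nP_X(C)\sup_Cg^2\lesssim|\Pi_C(g(X_i))_i|^2\lesssim|\Pi_C(f(X_i))_i|^2+nP_X(C)h_C^{2s}.
$$

The same argument applies to the second half-sample, where we bound the squared norm of the projection by $\sum_{X_j'\in C}f(X_j')^2$. ∎

**Lemma A.2.** *Let $A(x)=\sup_{f\in\mathcal F}|\widehat Tf(x)-\phi_a(x)|$, and let $X$ be either some $X_i$ or a fresh draw. For $1\le r\le2$,*

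$$
\mathbb EA(X)^r\lesssim_{\log}\eta_n(r):=\max_S\sup_x\frac{\pi_S(x_S)\,\pi_{-S}(x_{-S})^r}{(1+n\pi(x))^{rb}}.
$$

*Proof.* Work on the event that $\mathcal E$ holds and $\mu_0$ satisfies the constraints in Step 1. This event has probability at least $1-2/n$.

Suppose that $n\pi(x)\ge(2\sqrt d\,t)^{2s+d}\log n$, and put $h=(\log n/(n\pi(x)))^{1/(2s+d)}$. The dyadic cube $C\ni x$ with side in $[h,2h)$ is full, and $nP_X(C)\gtrsim h^{-2s}\log n$. For $f\in\mathcal F$ we have $|\Pi_C((f-\mu_0)(X_i))_i|\le2\tau$, so (A.3) gives $|f-\mu_0|(x)\lesssim h^s$. At all other $x$ we use $|f-\mu_0|\le2$. Hence, for some constant $K'$,

$$
\sup_{f\in\mathcal F}|f-\mu_0|\le e_n:=\min\{2,\ (\log n)^{K'}(1+n\pi)^{-b}\}.\tag{A.4}
$$

It follows that

$$
A(x)\le|\widehat T\mu_0-T\mu_0|(x)+\sum_S|c_S|\,\frac1n\sum_je_n(x_S,X'_{j,-S}).
$$

The function $e_n$ is deterministic and $X$ is independent of the $X_j'$. Given $X$, each average has variance $O(1/n)$. Since $A\le4$ always, we obtain

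$$
\mathbb EA(X)^r\lesssim n^{-r/2}+\max_S\mathbb E\,(v_Se_n(X))^r.
$$

By Jensen's inequality and (A.2), the part of $e_n$ outside $B_n$ contributes $O(n^{-2})$. By Hölder's inequality in $x_{-S}$, the part inside contributes $\lesssim_{\log}\int_{B_n}\pi_S\pi_{-S}^re_n^r\lesssim_{\log}\eta_n(r)$. Finally, $\eta_n(r)\gtrsim n^{-rb}\ge n^{-r/2}$. ∎

**Lemma A.3.** *Let $s>d/2$ and $\mathcal N=\{f\in\mathcal H:\sum_jf(X_j')^2\le1\}$. Then*

$$
\mathbb E\widehat J\lesssim n^{-1/2}+\mathbb E\Big[1_{\mathcal E}\max_S\sup_{f\in\mathcal N}\int|f|\,q_S\Big].\tag{A.5}
$$

*Moreover, let $N\ge K_2t^d\log n$, where $K_2$ is a large constant. On $\mathcal E$, every $f\in\mathcal N$ satisfies*

$$
n\int_{\{n\pi\ge N\}}f^2\pi\ \lesssim\ 1+(\log n)^{2s/d}\int_{\{n\pi\ge N/e\}}(n\pi)^{1-2s/d}.\tag{A.6}
$$

*Proof.* The class $\mathcal H$ is convex, symmetric and compact. By the minimax theorem,

$$
\widehat J=\sup_{f\in\mathcal H}\inf_w\Big\{\Lambda(f)-\sum_jw_jf(X_j')+|w|\Big\}=\sup_{f\in\mathcal N}\Lambda(f)\le p2^p\max_S\sup_{f\in\mathcal N}\widehat Q_S|f|.
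$$

Here $\widehat Q_S$ is uniform on the $n^2$ points $(X_{i,S},X'_{j,-S})$. Grouping these points by $j-i\bmod n$ writes $\widehat Q_S$ as an average of empirical measures, each of $n$ i.i.d. draws from $Q_S$.

On a unit cube $C$, the class $\{|f|1_C:f\in\mathcal H\}$ has envelope $1_C$ and supremum-norm entropy $O(\epsilon^{-d/s})$ [18, Theorem 2.7.1]. Its uniform entropy integral is finite because $s>d/2$. The expected supremum of an empirical process is at most a constant times this integral times the $L^2$ norm of the envelope [18, Theorem 2.14.1]. Summing over unit cubes gives

$$
\mathbb E\sup_{f\in\mathcal H}\big|(\widehat Q_S-Q_S)|f|\big|\lesssim n^{-1/2}\sum_CQ_S(C)^{1/2}\lesssim n^{-1/2}.
$$

This proves (A.5).

For (A.6), take $x$ with $n\pi(x)\ge N$ and put $h^d=eK_1\log n/(n\pi(x))$. The dyadic cube containing $x$ with side in $[h,2h)$ is full. The maximal cubes obtained in this way are disjoint, cover $\{n\pi\ge N\}$, and lie in $\{n\pi\ge N/e\}$. Throughout each of them, $h_C^d\asymp\log n/(n\pi)$. Multiply (A.3) by $nP_X(C)$ and sum over these cubes. ∎

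For a Gaussian $X$ with covariance $\Sigma$, write $y=\Sigma^{-1/2}(x-\mathbb EX)$. Let $\Gamma_S$ be the orthogonal projection onto the span of the columns of $\Sigma^{1/2}$ indexed by $S$, and put $G_S=\Gamma_S+\Gamma_{-S}$.

**Lemma A.4.** *Let $X$ be a nondegenerate Gaussian and $r\ge1$.*

*(i) We have $\pi_S\pi_{-S}^r\propto\exp\{-y^\top(\Gamma_S+r\Gamma_{-S})y/2\}$, and the smallest eigenvalue of $\Gamma_S+r\Gamma_{-S}$ is $\kappa_r(\rho_S)$. The eigenvalues of $G_S$ other than $1$ are $1\pm\varrho$, where $\varrho$ runs over the nonzero canonical correlations of $(X_S,X_{-S})$.*

*(ii) We have $\eta_n(r)\asymp n^{-\min\{rb,\kappa_r(\rho)\}}$ and $\varepsilon_n\asymp n^{-\min\{1/2,1-\rho\}}$. For $u>1$, the moment $\mathbb E\,\omega_S^u$ is finite exactly when $u\rho_S<1$.*

*(iii) If a fixed symmetric matrix $B$ has largest eigenvalue $\lambda$ with multiplicity $m$, then $\int_{|\vartheta|=1}e^{u^2\vartheta^\top B\vartheta/2}d\vartheta\lesssim u^{m-d}e^{\lambda u^2/2}$ for $u\ge1$.*

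*Proof.* (i) We have $\pi_S(x_S)\propto e^{-|\Gamma_Sy|^2/2}$. The ranges of $\Gamma_S$ and $\Gamma_{-S}$ are complementary, and the cosines of their principal angles are the canonical correlations. The principal-angle decomposition splits $\mathbb R^d$ into orthogonal invariant lines and planes. On a line, $\Gamma_S+r\Gamma_{-S}$ equals $1$ or $r$. On a plane with cosine $\varrho$, it has trace $1+r$ and determinant $r(1-\varrho^2)$. The eigenvalues follow.

(ii) By (i), $\pi_S\pi_{-S}^r\lesssim\pi^{\kappa_r(\rho)}$, and this is tight along an eigenvector for some $S$. The inequality gives the upper bounds. For the lower bounds, evaluate at $y=0$, and on that eigenvector at $|y|^2=2\log n$. The integral $\int q_S^u\pi^{1-u}$ is finite exactly when $uG_S-(u-1)I$ is positive definite, that is, when $u\rho_S<1$.

(iii) Let $E$ be the top eigenspace. Then $\lambda-\vartheta^\top B\vartheta\gtrsim\mathrm{dist}(\vartheta,E)^2$. The set $\{\mathrm{dist}(\vartheta,E)\le j/u\}$ has spherical measure $O((j/u)^{d-m})$. Sum over the layers $j\ge1$. ∎

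### A.3 Proofs of the Upper Bounds

Put $r=\min\{p,2\}$. On $[-2,2]^2$ we have $D(u,v)\lesssim|u-v|^r$, so Lemma A.2 gives

$$
\mathbb E\widehat R\lesssim_{\log}\eta_n(r).\tag{A.7}
$$

For $p>1$, the condition $s>s_p$ says exactly that $rb>1/2$.

*Upper bound in Theorem 3.4.* The marginals are bounded and $rb>1/2$, so $\eta_n(r)\lesssim\varepsilon_n$. Also $\varepsilon_n\gtrsim n^{-1/2}$. By (A.1), it remains to bound $\mathbb E\widehat J$.

Let $N$ be a large enough power of $\log n$ that (A.6) applies and its right side is $O(1)$. By Cauchy–Schwarz, on $\mathcal E$ every $f\in\mathcal N$ satisfies

$$
\int|f|q_S\lesssim\Big(\frac1n\int_{\{n\pi\ge N\}}\frac{q_S^2}\pi\Big)^{1/2}+Q_S(n\pi<N).\tag{A.8}
$$

On the first region, which lies in $B_n$, we have $q_S^2/(n\pi)\le2\varepsilon_n^2$. On the second, $q_S\le\varepsilon_n\sqrt{1+N}$. By (A.2) and (A.5), $\mathbb E\widehat J\lesssim_{\log}\varepsilon_n$. This last bound uses only $p\ge1$ and $s>d/2$. ∎

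*Upper bound in Theorem 3.6.* We have $\min\{rb,\kappa_r\}>\min\{1/2,1-\rho\}$. So (A.7) and Lemma A.4 give $\mathbb E\widehat R=o(\zeta_n)$, and it remains to bound $\mathbb E\widehat J$.

Suppose first that $\rho<1/2$. Then $\int q_S^2/\pi<\infty$. Since $q_S\lesssim\pi^{1-\rho}$, the last term of (A.8) is $\lesssim_{\log}n^{-(1-\rho)}$. Thus $\mathbb E\widehat J\lesssim n^{-1/2}$, again for all $p\ge1$ and $s>d/2$.

Now suppose that $\rho\ge1/2$. Put $N=t^{2s+2-k}$, and define $R\asymp t$ by $\{n\pi\ge N\}=\{|y|\le R\}$. Then $e^{-R^2/2}\asymp N/n$. For $\rho>1/2$, substitution gives

$$
\zeta_n\asymp n^{-1/2}t^{(k-2)/2}(n/N)^{\rho-1/2}=t^{k-2-s}(N/n)^{1-\rho}.\tag{A.9}
$$

For $\rho=1/2$, the last expression is $o(\zeta_n)$. Work on $\mathcal E$ and fix $f\in\mathcal N$.

*Inside the ellipsoid.* Since $s\ge d$ and $k\le d/2$, we have $2s-k>d$, so (A.6) applies. Its right side is

$$
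\lesssim1+t^{4s/d+d-2}N^{1-2s/d}=1+t^{\,d-(2s-k)(2s/d-1)}\lesssim1.
$$

Cauchy–Schwarz and Lemma A.4(iii), applied to $I-2G_S$, now give

$$
\int_{|y|\le R}|f|q_S\lesssim n^{-1/2}\Big(1+\int_1^Ru^{k-1}e^{(2\rho-1)u^2/2}du\Big)^{1/2}\lesssim\zeta_n.\tag{A.10}
$$

Indeed, the last integral is $O(t^k)$ if $\rho=1/2$, and $O(t^{k-2}(n/N)^{2\rho-1})$ if $\rho>1/2$.

*Outside the ellipsoid.* Fix a unit vector $\vartheta$, and let $F(u)$ be the value of $f$ at $y=u\vartheta$. Let $g$ be the Taylor polynomial of $F$ at $R$, so that $|F-g|(u)\lesssim|u-R|^s$. Equivalence of norms on polynomials gives, for $u\ge R$,

$$
|g(u)|\lesssim(1+R(u-R))^\ell\,R\int_{R-1/R}^R|g|.
$$

Therefore

$$
|F(u)|\lesssim(1+R(u-R))^s\Big\{R^{-s}+R\int_{R-1/R}^R|F|\Big\}.
$$

The radial weight of $Q_S$ is $\nu(u)=u^{d-1}e^{-u^2\vartheta^\top G_S\vartheta/2}$, where $1-\rho\le\vartheta^\top G_S\vartheta\le2$. Uniformly in $\vartheta$, we have $\nu(u)\asymp\nu(R)$ for $|u-R|\le1/R$, and $\nu(u)\le\nu(R)e^{-(1-\rho)R(u-R)/2}$ for $u\ge R$. Hence

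$$
\int_R^\infty|F|\nu\lesssim R^{-s}\int_R^\infty\nu+\int_{R-1/R}^R|F|\nu.
$$

Integrate over $\vartheta$. The second term is bounded by (A.10). By Lemma A.4(iii), applied to $-G_S$, the first is $\lesssim t^{k-2-s}(N/n)^{1-\rho}\lesssim\zeta_n$. So (A.5) gives $\mathbb E\widehat J\lesssim\zeta_n$. ∎

*Upper bounds in Theorem 3.9.* For (a), combine (A.1), (A.7), the bound $\mathbb E\widehat J\lesssim_{\log}\varepsilon_n$ and Lemma A.4(ii).

For (b), we already have $\mathbb E\widehat J\lesssim n^{-1/2}$. When $p=1$, $D(u,v)\le2|u-v|$, and $D(u,v)=0$ if $uv>0$. Now put $r=2(1-\rho)\in(1,2]$. For any $u>0$, condition (3) gives

$$
\mathbb E\widehat R\le4\,\mathbb E\big[A(X_1)1\{|\phi_a(X_1)|\le A(X_1)\}\big]\le4Hu^{1+\delta}+4u^{1-r}\,\mathbb EA(X_1)^r.
$$

Since $\kappa_r\ge1-\rho>rb$, we have $\mathbb EA(X_1)^r\lesssim_{\log}n^{-rb}$. Take $u=n^{-1/(2+2\delta)}$. The bound is then $O(n^{-1/2})$ provided that $rb>(r+\delta)/(2+2\delta)$. This holds for large $s$, because $r>1$ and $b\to1/2$. ∎

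### A.4 Proofs of the Lower Bounds

*Proof of Lemma 3.3.* Let $\bar g=\mathbb Eg(X_a)\in(0,m)$. Then $T\mu(x)=g(x_a)-\bar g$. Put $G=\gamma(g-\bar g)$. By convexity, $\theta_p(\mu+\Delta)-\theta_p(\mu)\ge\mathbb E[G(X_a)\,T\Delta(X)]$. For every $U\subset[d]$,

$$
\mathbb E[G(X_a)\,v_U\Delta(X)]=\int\Delta(x)\,q_U(x)\,\mathbb E[G(X_a)\mid X_U=x_U]\,dx.
$$

Pairing each $U\ni a$ with its complement gives

$$
\mathbb E[G(X_a)\,T\Delta(X)]=\sum_{U\ni a}c_U\int\Delta\,q_U\,\big\{G(x_a)-\mathbb E[G(X_a)\mid X_{-U}=x_{-U}]\big\}\,dx.
$$

Wherever $\Delta>0$, we have $G(x_a)=\max G$. There the expression in braces is at least

$$
(\max G-\min G)\,\mathbb P(g(X_a)=0\mid X_{-U}=x_{-U})\ge0.
$$

Keep only the term $U=S$, and use $\max G-\min G=p\{(m-\bar g)^{p-1}+\bar g^{p-1}\}\ge(m/2)^{p-1}$. ∎

**A two-point bound.** All our hard instances have $Y\in\{-1,1\}$. Suppose that $\mu\in\frac12\mathcal H$, that $\mu+\Delta\in\mathcal H$, and that

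$$
n\,\mathbb E\Delta(X)^2\le\tfrac3{16}(1-2\alpha)^2.\tag{A.11}
$$

The $\chi^2$ divergence for one observation is $\mathbb E[\Delta^2/(1-\mu^2)]\le\frac43\mathbb E\Delta^2$. By Pinsker's inequality, the two laws of the sample are within total variation $(1-2\alpha)/2$.

Call $|\theta_p(\mu+\Delta)-\theta_p(\mu)|$ the *gap*. Every estimator has expected error at least a quarter of the gap under one of the two laws. Under $\mu$, every valid interval contains both parameter values with probability at least $(1-2\alpha)/2$. It therefore suffices to bound the gap from below.

We use a fixed smooth function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. We also use a smooth step $\xi$ that equals 0 on $(-\infty,-1]$, equals 1 on $[0,\infty)$, and has positive derivative in between.

Below, $c>0$ is a small constant. A smooth function whose derivatives of each order $0\le j\le\ell+1$ are $O(ch^{s-j})$, for some $h\le1$, lies in $\frac12\mathcal H$ when $c$ is small. This covers all the functions $\mu$ and $\Delta$ that we construct.

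*Lower bound in Theorem 3.4.* Choose $S$ and $x^*$ attaining at least half of the value in (2). Since $q_S=q_{-S}$, we may assume that $a\in S$. We have $q_S(x^*)\gtrsim n^{-1/2}$. So $x^*\in B_n$, and both $\pi_S(x_S^*)$ and $\pi_{-S}(x_{-S}^*)$ are $\gtrsim n^{-1/2}$.

Put $h=1/(5t)$. We claim that, for $|x-x^*|\le h$,

$$
\pi(x)\asymp\pi(x^*),\qquad\pi_S(x_S)\gtrsim\pi_S(x_S^*),\qquad\int_{|z_a-x_a^*|\ge2h}\pi(z_S,x_{-S})\,dz_S\gtrsim\pi_{-S}(x_{-S}^*).\tag{A.12}
$$

By (A.2), at least half of each integral defining $\pi_S(x_S^*)$ and $\pi_{-S}(x_{-S}^*)$ comes from $B_n$. Moving a point of $B_n$ by at most $5h$ changes $\pi$ by a factor of at most $e$. This proves the first two claims.

For the third, split the part of the integral for $\pi_{-S}(x^*_{-S})$ that comes from $B_n$ according to whether $|z_a-x_a^*|<2h$. Shifting $z_a$ by $4h$ moves the inner piece into the required region, and the outer piece is already there. Keep the larger piece.

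Now take

$$
g(u)=ch^s\chi\Big(\frac{u-x_a^*}h\Big),\qquad\Delta(x)=\frac{ch^s\,\chi(2|x-x^*|/h)}{\sqrt{1+n\pi(x^*)}}.
$$

Condition (A.11) holds for small $c$. By Lemma 3.3 and (A.12), the gap is $\gtrsim h^{sp+d}\varepsilon_n\gtrsim_{\log}\varepsilon_n$. ∎

*Proof of Corollary 3.5.* By Theorem 3.4, we may replace the minimax error by $\varepsilon_n$.

Suppose that $\varepsilon_n\le n^{-\kappa+o(1)}$, and fix $0<\kappa'<\kappa$. Taking $n=\lceil1/\pi(x)\rceil$ in (2) gives $q_S\lesssim\pi^{\kappa'}$. Hence $\mathbb E\omega_S^u\lesssim\int\pi^{1-u(1-\kappa')}$, which is finite for $u<1/(1-\kappa')$.

Conversely, suppose that $\mathbb E\omega_S^u<\infty$ for all $S$, where $1<u<2$. Integrate $q_S^u\pi^{1-u}$ over the ball in (A.12). This gives $q_S(x^*)\lesssim_{\log}\pi(x^*)^{1-1/u}$, and so $\varepsilon_n\lesssim_{\log}n^{-(1-1/u)}$. Let $u$ increase to $1/(1-\kappa)$. ∎

*Lower bound in Theorem 3.6.* Translate so that $\mathbb EX=0$. Let $v$ be the $a$th column of $\Sigma^{1/2}$, so that $x_a=\langle v,y\rangle$. Put

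$$
g(u)=c\,\xi(u+|v|+1),\qquad\xi_a(x)=\xi(x_a+|v|).
$$

The function $g$ does not depend on $n$, and $g(x_a)$ is maximal wherever $\xi_a(x)>0$. For $\rho<1/2$, take $\Delta=cn^{-1/2}\xi_a$ and apply Lemma 3.3 with $S=[d]$.

For $\rho\ge1/2$, choose $S\ni a$ such that $G_S$ has a $k$-dimensional eigenspace $E$ with eigenvalue $1-\rho$. Write $y=y_E+y_\perp$. Since $\Gamma_Sv=v$ and $\Gamma_{-S}y_E=(1-\rho)y_E-\Gamma_Sy_E$,

$$
\mathbb E[X_a\mid X_{-S}=x_{-S}]=\langle v,\Gamma_{-S}y\rangle=-\rho x_a+O(|y_\perp|).
$$

This conditional mean is bounded above on $\{\xi_a>0,\ |y_\perp|\le2\}$, and the conditional variance is a positive constant. So the conditional probability in Lemma 3.3 is bounded below on this set.

For a radial profile $F\ge0$, take

$$
\Delta(x)=c\,\xi_a(x)\,\chi(|y_\perp|)\,F(|y_E|).
$$

On its support, $\pi\asymp e^{-|y_E|^2/2}$ and $q_S\asymp e^{-(1-\rho)|y_E|^2/2}$. Both cutoffs equal 1 when $|y_\perp|\le1$ and $\langle v,y_E\rangle\ge0$, and the latter condition holds on at least half of each sphere in $E$. Therefore

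$$
\mathbb E\Delta^2\lesssim c^2\int_0^\infty F(u)^2e^{-u^2/2}u^{k-1}du,\qquad\text{gap}\gtrsim\int_0^\infty F(u)\,e^{-(1-\rho)u^2/2}u^{k-1}du.
$$

If $\rho=1/2$, put $R_0=\sqrt{\log n}$ and $F(u)=n^{-1/2}R_0^{-k/2}e^{u^2/4}\chi(2u/R_0)$. Each derivative of $\Delta$ is $\lesssim_{\log}n^{-1/4}$. The first integral is $O(1/n)$, and the second is $\gtrsim n^{-1/2}R_0^{k/2}=\zeta_n$.

If $\rho>1/2$, take $N$ and $R$ as in the upper bound, and put $F(u)=R^{-s}\chi(R(u-R))$. The derivatives of $\Delta$ of order $j$ are $O(cR^{j-s})$. The first integral is $\asymp t^{k-2-2s}N/n=1/n$. The second is $\asymp t^{k-2-s}(N/n)^{1-\rho}\asymp\zeta_n$, by (A.9).

In both cases (A.11) holds for small $c$. ∎

*Proof of Theorem 3.9(c).* We check that the pair just constructed satisfies (3). Since $s>1$, both $\Delta$ and its gradient tend to zero uniformly, and so do $T\Delta$ and its gradient. The monotone function $g-\bar g$ has a single zero, at which its derivative is positive. So for large $n$, small $u$ and every $x_{-a}$, the set $\{x_a:|T(\mu+\Delta)(x)|\le u\}$ has length $O(u)$. The same holds for $T\mu$. The conditional density of $X_a$ given $X_{-a}$ is bounded, so (3) holds with $\delta=1$. ∎

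*Lower bound in Theorem 3.9(a).* In view of Theorem 3.6, it remains to prove a lower bound of order $n^{-b}/\log n$.

Put $h=1/\lceil n^{1/(2s+d)}\rceil$ and $\lambda=ch^s$. Tile $[0,1]^d$ by cubes $C$ of side $h$ with lower corners $z_C$. Fix a nonzero smooth function $\psi$ supported in $(0,1)$, with $|\psi|\le1$ and $\int\psi=0$. For coefficients $\sigma_C\in[-1,1]$, define

$$
\psi_C(x)=\prod_j\psi\Big(\frac{x_j-z_{C,j}}h\Big),\qquad\mu_\sigma=\lambda\sum_C\sigma_C\psi_C\in\tfrac12\mathcal H.\tag{A.13}
$$

The marginals are Lipschitz and $\int\psi=0$, so $|v_S\mu_\sigma|\lesssim\lambda h$ for $S\ne[d]$. Since $c_{[d]}=1/d$,

$$
\theta_1(\mu_\sigma)=\frac\lambda d\sum_C|\sigma_C|\,\mathbb E|\psi_C(X)|+O(\lambda h),\qquad\mathbb E|\psi_C(X)|\asymp h^d.
$$

For every even $m$, there are two laws on $[-1,1]$ whose first $m$ moments agree and whose absolute first moments differ by $\gtrsim1/m$; see [12] and [3, Lemma 1]. Take $m=2\lceil\log n\rceil$, and draw the $\sigma_C$ independently from one law or the other. The prior means of $\theta_1$ then differ by some $\Delta_0\gtrsim\lambda/\log n$. The prior standard deviations are $O(\lambda h)=o(\Delta_0)$.

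Let $n_C$ count the sample points in $C$. With probability tending to one, $n_C\lesssim nh^d$ for every $C$, and then $n_C\lambda^2\le1$ for small $c$. Given the covariates, each mixture law of the labels factors over cubes. Relative to uniform signs, the factor for $C$ has density

$$
\mathbb E_\sigma\prod_{X_i\in C}\big(1+\lambda\sigma_C\psi_C(X_i)Y_i\big),
$$

where the product runs over both half-samples. Expand in products of the $Y_i$. Terms of degree at most $m$ agree under the two priors. By Parseval's identity, the squared $L^2$ distance between the two densities is at most

$$
4\sum_{j>m}\binom{n_C}j\lambda^{2j}\le4\sum_{j>m}\frac1{j!}.
$$

This is smaller than every power of $1/n$. Summing over cubes shows that the two mixtures are within total variation $o(1)$.

Consequently, under one of the priors, every estimator errs by at least $\Delta_0/4$ with probability at least $1/2-o(1)$. Likewise, every valid interval has length at least $\Delta_0/2$ with probability at least $1-2\alpha-o(1)$. ∎

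## B Proofs from Section 4

*Proof of Theorem 4.1.* Since $|\widehat T\widehat\mu-\phi_a|\le A$, the upper bound follows from Lemmas A.2 and A.4(ii). We prove the two lower bounds separately.

*The bound $n^{-rb}$.* Use the family (A.13) with $\sigma_C\in\{-1,1\}$. For $S\ne[d]$, the function $v_S\mu_\sigma$ is constant in some coordinate, so it is orthogonal to $\psi_C$ under Lebesgue measure. Hence

$$
\int(T\mu_\sigma)\psi_C=\frac{\lambda\sigma_C}d\int\psi_C^2.
$$

Given an estimator $\widetilde\phi$, guess $\sigma_C$ by the sign of $\int\widetilde\phi\,\psi_C$. If the guess is wrong, Hölder's inequality gives $\int_C|\widetilde\phi-T\mu_\sigma|^r\pi\gtrsim\lambda^rh^d$. Two sign vectors that differ in one cube satisfy (A.11) for small $c$. So under the uniform prior, each guess is wrong with probability at least $1/4$, as in Assouad's lemma [17]. Summing over cubes gives risk $\gtrsim\lambda^r\asymp n^{-rb}$.

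*The bound $n^{-\kappa_r}$.* We may assume that $\rho>0$, since otherwise $\kappa_r=1>rb$. Choose $S$ with $\rho_S=\rho$. By Lemma A.4(i), there is a point $x^*$ with

$$
\pi(x^*)\asymp1/n,\qquad\pi_S(x_S^*)\,\pi_{-S}(x_{-S}^*)^r\asymp n^{-\kappa_r}.
$$

Put $h=(\log n)^{-1/2}$. Within distance $O(1/h)$ of the mean, $\pi$ and its marginals change by bounded factors over distances $O(h)$.

Let $\chi_j(u)=\chi((u-x_j^*)/h)$ and $\Delta(x)=ch^s\prod_j\chi_j(x_j)$. The pair of regressions $0$ and $\Delta$ satisfies (A.11). Under one of the two, every estimator errs by at least $\|T\Delta\|_{L^r}/2$ with probability at least $1/4$. So it suffices to bound $\|T\Delta\|_{L^r}$ from below. We have

$$
T\Delta(x)=ch^s\sum_Uc_U\,m_U\prod_{j\in U}\chi_j(x_j),\qquad m_U=\mathbb E\prod_{j\notin U}\chi_j(X_j),
$$

and $m_S\gtrsim h^d\pi_{-S}(x_{-S}^*)$.

We isolate the term $U=S$. Let $z=\mathbb E[X\mid X_S=x_S^*]$, so that $\pi(z)\asymp\pi_S(x_S^*)$. For $j\in S$, put $I_j=[x_j^*-2h,\,x_j^*+2h]$. For $j\notin S$, choose an interval $I_j$ of length $h$, within distance $3h$ of $z_j$, on which $\chi_j=0$.

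On the box $B=\prod_jI_j$ we have $\pi\asymp\pi_S(x_S^*)$, and all terms with $U\not\subset S$ vanish. Let $\bar\chi_j$ be the average of $\chi_j$ on $I_j$. Integrating over $B$ against $\prod_{j\in S}(\chi_j-\bar\chi_j)$, which is bounded by 1 in absolute value, removes the terms with $U\subsetneq S$. The variance of $\chi_j$ on $I_j$ is a positive constant for $j\in S$, so

$$
\frac1{\mathrm{vol}(B)}\int_B|T\Delta|\gtrsim h^sm_S.
$$

By Jensen's inequality,

$$
\|T\Delta\|_{L^r(P_X)}^r\gtrsim h^d\,\pi_S(x_S^*)\,(h^sm_S)^r\gtrsim_{\log}n^{-\kappa_r}.\qquad∎
$$
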